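# Aggregative optimization through a noisy price: optimal regret and its trade-off with event-triggered broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what cooperating agents lose when their communication network is removed, or rationed to a few broadcasts, and they can only watch a common noisy price. The loss is measured by regret, the optimality gap integrated up to time $T$. For smooth, strongly convex aggregative problems with private costs, the optimal regret without any message is of order $\ln T$. For price-based energy management, its coefficient is identified up to a factor $1+O(1/N)$, where $N$ is the number of agents. When the private data are marginal valuations of an $m$-dimensional aggregate, each event-triggered broadcast divides the sender's share of the regret by $1+2/m$, and no triggering rule does better. Bounded regret therefore takes $\log_{1+2/m}\ln T+O(1)$ event-triggered broadcasts per agent, but at least order $\ln T$ time-triggered ones. For separable quadratic costs, with at least one agent that never broadcasts, the coefficient is found exactly for every $N$.

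## 1 Introduction

Consider $N$ distributed energy resources (DERs) that choose generations $x_i$ with average $\sigma$. Each has a generation cost $G_i$, sells at the price $p(\sigma)$, and bears a private cost $D_i(\sigma)$ of, say, congestion or emissions. Cooperating DERs solve

$$\min_x\ \sum_{i=1}^N\big[G_i(x_i)-p(\sigma)x_i+D_i(\sigma)\big]. \tag{1}$$

This is an aggregative optimization problem in the sense of [12]. The algorithms in [3, 4, 12] track two quantities over a network: the aggregate, and the sum of the agents' marginal costs with respect to it. Cai, Xiao, Wei and Wang [2] made the tracking event-triggered. They left open how the number of communications interacts with the speed of convergence.

In a price-based system, this question has a natural starting point at zero communications. The price already reveals the first quantity, up to noise. It does not reveal the second, which is what separates cooperation from a game. A DER can still convey its marginal cost by moving the price on purpose, but each such move costs welfare. The question is how much welfare must be spent in this way, and how much of it one broadcast saves.

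Signalling through decisions goes back to Witsenhausen [20], and its combination with an explicit channel was studied in [6]. It has been used to reach efficient outcomes in finite games [15] and multiplayer bandits [1]. Logarithmic regret was obtained for finite games in [10], with one explicit bit per agent and round. Learning from market aggregates was analyzed in [5, 19] for non-cooperative agents, and the information in event times was quantified in [9] for stabilization. To my knowledge, none of these works gives the optimal regret for problem (1) or its dependence on the number of events. The contributions are as follows.

(i) With entirely private costs and no messages, regret $O(\ln T)$ is achievable and cannot be improved in order. For problem (1), the upper and lower coefficients agree up to a factor $1+O(1/N)$ (Theorem 2).

(ii) The trade-off between broadcasts and regret is determined when the private data are marginal valuations (Theorem 1). The lower bound holds for all algorithms, including those that use nonlinear signalling, event times or silence.

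(iii) One signalling problem with $N$ agents is solved exactly to leading order. Let $G_i=a_ix_i^2+b_ix_i$, let the tariff be flat, and let each $D_i$ be linear with a private slope. Suppose that $\sigma$ is observed in white noise of intensity $\nu^2$, that agent $i$ may broadcast $K_i$ times, and that some $K_j$ is zero. The minimax regret is then

$$(1+o(1))\,N^2\nu^2\Big(\sum_{i=1}^N\frac{a_i}{3^{K_i}}-\frac1{\sum_{i}1/a_i}\Big)\ln T. \tag{2}$$

Section 2 sets up the problem. Section 3 gives the algorithms and the lower bounds. Section 4 evaluates them on the microgrid of [2], and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm. $x_{-i}$ is $x$ without its $i$-th block, and $\iota_id$ is the vector with $d$ in block $i$ and zeros elsewhere. $H$ and $I$ denote entropy and mutual information in nats. The constants $c,C>0$ may change from line to line. They never depend on the horizon, the budgets, or the algorithm to which a lower bound is applied.

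## 2 Problem formulation

There are $N\ge2$ agents with decisions $x_i\in\mathbb R^{n_i}$. Their goal is

$$\min_x f(x)=\sum_{i=1}^Nf_i(x_i,\sigma(x)),\qquad \sigma(x)=\sum_{i=1}^NB_ix_i\in\mathbb R^m, \tag{3}$$

where the matrices $B_i$ are public and have full row rank.

**Assumption 1.** Each $\nabla f_i$ is Lipschitz, and $f$ is $\mu$-strongly convex.

All agents observe

$$dY=\sigma(x(t))\,dt+\nu\,dW, \tag{4}$$

where $\nu>0$ and $W$ is a standard Brownian motion. This is equivalent to observing an invertible affine price in white noise.

The horizon is an integer $T\ge3$. At the ticks $1,\dots,T$, agent $i$ may broadcast a packet from a fixed finite alphabet, at most $K_i$ times in all. Everyone hears the packet and knows its sender.

An *algorithm* may depend on $T$ and $K=(K_1,\dots,K_N)$. It makes each agent's decisions and broadcasts nonanticipative functions of its own cost, a random seed, the path of $Y$ and the earlier broadcasts. The closed loop must have a strong solution. Decisions are assigned directly, so the lower bounds also cover the single integrators of [2]. The *regret* is

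$$R=\mathbb E\int_0^T\big(f(x(t))-\min f\big)\,dt .$$

Two information patterns are considered. With *private costs*, $f_i$ is known only to agent $i$. With *private valuations*, the $f_i$ are public, but the true cost of agent $i$ is $f_i+\theta_i^T\sigma$, and only that agent knows $\theta_i\in[-r,r]^m$. A lower bound for the second pattern also applies to the first.

For private valuations, put $\pi=\sum_i\theta_i\in\mathcal P=[-Nr,Nr]^m$. Let $x^\pi$ minimize $f+\pi^T\sigma$, let $\sigma^\pi=\sigma(x^\pi)$, and let $\Delta_\pi(x)$ be the optimality gap of this objective. Direct substitution gives

$$\Delta_\pi(x)=\Delta_{\pi'}(x)+(\pi-\pi')^T(\sigma(x)-\sigma^{\pi'})+\Delta_\pi(x^{\pi'}). \tag{5}$$

The infimum over algorithms of $\sup_\theta\mathbb E\int_0^T\Delta_\pi(x(t))\,dt$ is denoted by $R^*(T,K)$.

**Assumption 2.** $\|x^\pi_{-i}-x^{\pi'}_{-i}\|\ge c\|\pi-\pi'\|$ for all $i$ and all $\pi,\pi'\in\mathcal P$.

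**Remark 1.** Assumption 2 says that each agent's valuation matters to the others. It holds when $\sigma$ is the average and $f=\sum_iG_i(x_i)+D(\sigma)$, with Lipschitz gradients and strongly convex $G_i$. Indeed, $\nabla G_j(x_j^\pi)=-\lambda/N$ for every $j$, where $\lambda=\pi+\nabla D(\sigma^\pi)$. Thus any one $x_j^\pi$ determines $\lambda$, then $x^\pi$, then $\pi$, each in a Lipschitz way.

Three kinds of constants describe the cost of moving the price. The first is the cost of the cheapest unilateral move:

$$\bar c_i=\sup_{\pi\in\mathcal P}\ \inf_{B_id\ne0}\frac{\Delta_\pi(x^\pi+\iota_id)}{\|B_id\|^2}. \tag{6}$$

Next, let $\underline c_i\ge0$ be any numbers for which there are Borel functions $\psi_i$ with

$$\Delta_\pi(x)\ge\sum_i\underline c_i\|B_ix_i-\psi_i(\pi,x_{-i})\|^2\quad\text{for all }x\text{ and all }\pi\in\mathcal P. \tag{7}$$

Finally, the cost of a coordinated move is the least $\gamma$ such that

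$$\Delta_\pi(x^{\pi'})\ge\|\pi-\pi'\|^2/(4\gamma)\quad\text{for all }\pi,\pi'\in\mathcal P. \tag{8}$$

If $\nabla f$ is $l_f$-Lipschitz, the left side is at least $\sum_i\|B_i^T(\pi-\pi')\|^2/(2l_f)$. Hence $\gamma$ is finite.

## 3 Main Results

Put $q=1+2/m$. The algorithm combines a code that works through the price with a triggering rule.

**Price code.** Fix $\delta\in(0,1/2)$, an integer $M\ge2/\delta$, and a public *pulse* $d$ with $v=B_id\ne0$. Agent $i$ sends a symbol from $\{1,\dots,M\}$ while all agents rest at some point. Everyone keeps the same guess of the symbol, initially 1.

There are $n$ passes. Pass $k$ has $M$ slots of length $\nu^2z_k^2/\|v\|^2$, where $z_k^2=2k\ln M/(1-\delta)^3$. If the current guess is wrong, the sender adds $d$ to its decision during the slot of its symbol. Otherwise it rests.

Let $y_a$ be the increment of $v^TY/(\nu^2z_k)$ over slot $a$, and let $\bar y$ be the mean of the $y_a$. If exactly one slot has $y_a-\bar y>(1-\delta)z_k$, it becomes the guess. This combines pulse-position coding [18] with retransmission at growing energy [11].

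**Lemma 1.** *Let $M$ be large enough in terms of $\delta$. At every rest point, the code takes time $O(n^2)$ and errs with probability at most $e^{-n}$. The expected time spent in the pulse is at most $2\nu^2\ln M/((1-\delta)^4\|v\|^2)$.*

**Proof.** The rest point cancels in $y_a-\bar y$, which is Gaussian with variance at most one. Its mean is at least $(1-\delta/2)z_k$ in a pulsed slot and at most zero in any other. Whatever happened earlier, the guess after pass $k$ is therefore wrong with probability at most

$$e^{-\delta^2z_k^2/8}+Me^{-(1-\delta)^2z_k^2/2}\le2M^{-k\delta^2/4}.$$

The expected pulse time is at most $(\nu^2z_1^2/\|v\|^2)\big(1+2\sum_{k\ge1}(k+1)M^{-k\delta^2/4}\big)$. The claims follow for large $M$. $\blacksquare$

**Triggering rule.** Before the $k$-th broadcast of agent $i$, its valuation is publicly located in a cube of side $\varepsilon_k$. Divide the cube into $b_k^m$ equal subcubes, where

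$$b_k=\max\{2,\lfloor(k\varepsilon_k)^{-2/m}\rfloor\},\qquad\varepsilon_{k+1}=\varepsilon_k/b_k. \tag{9}$$

Assign the subcubes to the next $b_k^m$ ticks. The agent broadcasts an empty packet at the tick whose subcube contains $\theta_i$. Its next window opens when this one closes. Different agents run their windows in parallel.

**Algorithm for private valuations.** Let $\ell=\lceil(\ln T)^{1/4}\rceil$. Digits refer to the base-$M$ expansions of the coordinates of $\theta_i$, rescaled to $[0,1]$.

- *Phase 1.* The agents rest at the minimizer of $f$. In turn, each sends $\ell$ digits per coordinate, using $n=\ell$ and a fixed pulse. This gives a public estimate $\pi_0\in\mathcal P$.
- *Phase 2.* They rest at $x^{\pi_0}$. Agent $i$ sends the first $\lceil q^{-K_i}\ln T/(2\ln M)\rceil$ digits per coordinate, using $n=\lceil3\ln T\rceil$. Its pulse has ratio below $\bar c_i+\delta$ in (6) at $\pi_0$.
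- *Phase 3.* Agent $i$ applies (9) $K_i$ times. The agents play $x^{\hat\pi}$, where $\hat\pi$ is the sum of the centers of the current cubes.

By continuity and compactness, finitely many pulses suffice in Phase 2. If a decoding error has left $\theta_i$ outside its cube, the agent uses the first subcube.

For the lower bounds, let the $\theta_i$ be independent and uniform. Consider any algorithm whose regret $R$, averaged over $\theta$, is finite. Let $\mathcal F_t$ be generated by all seeds, and by $Y$ and the broadcasts up to time $t$. Write $\sigma_t=\sigma(x(t))$ and define

$$e^i_t=\sigma_t-\mathbb E[\sigma_t\mid\theta_{-i},\mathcal F_t],\qquad J_i=\frac1{2\nu^2}\mathbb E\int_0^T\|e_t^i\|^2dt .$$

Since $(\theta_{-i},\mathcal F_t)$ determines $x_{-i}(t)$, the vector $e^i_t$ is the least-squares error in predicting $B_ix_i(t)$. The number $J_i$ is the information that agent $i$ sends through the price. The next lemma extends the idea of Rissanen's lower bound [16] to a sender that also chooses event times.

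**Lemma 2.** *Under Assumptions 1–2, $J_i\le CR$ and*

$$\sqrt{\tfrac m2q^{-K_i}\ln T}\le\sqrt{J_i}+C\sqrt{\ln(2+R)}. \tag{10}$$

*If agent $i$ may broadcast only at $K_i$ ticks fixed in advance, then $\ln T\le C(1+R+K_i)$.*

**Proof.** 1) *Small regret reveals $\theta_i$.* Let $\tilde\pi_t$ be a measurable minimizer of $\|x_{-i}(t)-x_{-i}^{\pi'}\|$ over $\pi'\in\mathcal P$. Assumptions 1–2 give

$$\|\tilde\pi_t-\pi\|^2\le C\|x(t)-x^\pi\|^2\le C\Delta_\pi(x(t)).$$

Predicting $B_ix_i(t)$ by $B_ix_i^{\tilde\pi_t}$ now shows that $J_i\le CR$.

Let $Z=\int_0^T\Delta_\pi(x(t))\,dt$. The estimate $\tilde\theta_t=t^{-1}\int_0^t\tilde\pi_s\,ds-\sum_{j\ne i}\theta_j$ is determined by $(\theta_{-i},\mathcal F_t)$, and

$$t\|\tilde\theta_t-\theta_i\|^2\le CZ. \tag{11}$$

2) *Growth of the posterior.* Let $\varphi_t$ be the conditional density of $\theta_i$ given $(\theta_{-i},\mathcal F_t)$, evaluated at the true $\theta_i$. Let $\alpha_n^i$ be the action of agent $i$ at tick $n$, which is a packet or silence. Let $P_n$ be its conditional law given $\theta_{-i}$ and the record $\mathcal F_{n-}$ just before that tick. Bayes' formula at the ticks, and its Girsanov form [13, Ch. 7] between them, give

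$$\ln\frac{\varphi_t}{\varphi_0}=\frac1{2\nu^2}\int_0^t\|e_s^i\|^2ds+\frac1\nu\int_0^t(e^i_s)^TdW+\sum_{n\le t}\ln\frac1{P_n(\alpha_n^i)}. \tag{12}$$

By Doob's inequality, the supremum of the stochastic integral has mean at most $C\sqrt{J_i}$.

For any fixed laws $Q_n$, the product $\prod_{n\le t}Q_n(\alpha_n^i)/P_n(\alpha_n^i)$ is a nonnegative supermartingale. The supremum of its logarithm thus has mean at most one.

The function $k_t(y)=c_mt^{m/2}(1+t\|y\|^2)^{-m}$ is a probability density for a suitable $c_m$. Hence $\mathbb E[k_t(\theta_i-\tilde\theta_t)/\varphi_t]\le1$. The sum of these ratios over $t=2^j\le T$, with weights $(j+1)^{-2}$, has mean at most two. So does the positive part of its logarithm.

Combine these three facts with (11), (12) and $\mathbb E\ln(1+CZ)\le\ln(1+CR)$. They give a random variable $A\ge0$ such that, simultaneously for all powers of two $t\le T$,

$$\frac m2\ln t\le A+C\sqrt{\ln t}+\sum_{n\le t}\ln\frac1{Q_n(\alpha_n^i)},\qquad \mathbb EA\le J_i+C\sqrt{J_i}+C\ln(2+R). \tag{13}$$

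For a fixed schedule, take $Q_n$ uniform at the scheduled ticks and concentrated on silence elsewhere. This proves the last claim.

3) *Recursion over events.* In general, let $Q_n$ broadcast a uniform packet with probability $1/((n+2)\ln^2(n+2))$. These probabilities are summable, so all silences together contribute at most $C$ to (13).

Let $\tau_1<\dots<\tau_k$, with $k\le K_i$, be the agent's event times. Put $\tau_{k+1}=T+1$ and $s_h=1+\ln\tau_h$. Event $h$ contributes at most $s_h+C\sqrt{s_h}$. With a large enough constant, define

$$S_h=A+C+\sum_{j\le h}\big(s_j+C\sqrt{s_j}\big).$$

Apply (13) at the largest power of two below $\tau_{h+1}$. This gives $\frac m2s_{h+1}\le S_h+C\sqrt{s_{h+1}}$, which is trivially true if $\tau_{h+1}=1$. Consequently

$$s_{h+1}\le\tfrac2mS_h+C\sqrt{S_h},\qquad\sqrt{S_{h+1}}\le\sqrt{qS_h}+C .$$

Summing the geometric series yields $\sqrt{S_k}\le q^{k/2}(\sqrt A+C)$. The bound on $s_{k+1}$ then gives $\sqrt{\frac m2\ln T}\le q^{K_i/2}(\sqrt A+C)$. Taking expectations proves (10). $\blacksquare$

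**Theorem 1.** *Consider private valuations under Assumptions 1–2.*

*(a) For all $T$, $K$ and $i$, $q^{-K_i}\ln T\le C(1+R^*(T,K))$. Conversely, $R^*(T,K)\le C$ if every $K_i\ge\log_q\ln T+C$. With schedules fixed in advance, bounded regret requires every $K_i$ to be at least of order $\ln T$.*

*(b) Fix $K$. Let $w=(1,\dots,1)$, or let $w$ be the indicator vector of one agent $j$ with $K_j=0$. If $\underline c_i\ge\gamma w_i$ for all $i$, then*

$$\sum_i\frac{\underline c_i-\gamma w_i}{q^{K_i}}\le\liminf_{T\to\infty}\frac{R^*(T,K)}{m\nu^2\ln T}. \tag{14}$$

*In all cases,*

$$\limsup_{T\to\infty}\frac{R^*(T,K)}{m\nu^2\ln T}\le\sum_i\frac{\bar c_i}{q^{K_i}}. \tag{15}$$

*(c) If $m=1$, $f$ is quadratic and some $K_j=0$, then $\gamma$ may be subtracted from the right side of (15). If moreover $f=\sum_i(a_ix_i^2+b_ix_i)$ and $\sigma$ is the average, then $R^*(T,K)$ is given by (2).*

**Proof.** 1) *Lower bounds.* The necessity claims in (a) follow from Lemma 2.

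For (14), put $\hat\pi_t=\mathbb E[\pi\mid\mathcal F_t]$ and

$$\zeta_t=\mathbb E[\sigma_t\mid\pi,\mathcal F_t]-\mathbb E[\sigma_t\mid\mathcal F_t],\qquad\rho=\frac1{2\nu^2}\mathbb E\int_0^T\|\zeta_t\|^2dt .$$

Take expectations in (5) with $\pi'=\hat\pi_t$. The predictor $\psi_i(\hat\pi_t,x_{-i}(t))$ is determined by $(\theta_{-i},\mathcal F_t)$. By (7), the first term therefore has mean at least $\sum_i\underline c_i\mathbb E\|e_t^i\|^2$. The second term has the same mean as $(\pi-\hat\pi_t)^T\zeta_t$. By (8) and completion of the square, the last two terms together have mean at least $-\gamma\mathbb E\|\zeta_t\|^2$. Thus

$$R\ge2\nu^2\Big(\sum_i\underline c_iJ_i-\gamma\rho\Big). \tag{16}$$

To bound $\rho$, recall the identity of [8]. In the channel (4), with feedback and a square-integrable input, the information between message and output equals the integrated causal mean-square error of the input divided by $2\nu^2$.

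Let $J_0=\frac1{2\nu^2}\mathbb E\int_0^T\|\sigma_t-\mathbb E[\sigma_t\mid\mathcal F_t]\|^2dt$, so that $\rho\le J_0$. Apply the identity conditionally between ticks and use the chain rule:

$$\begin{aligned}I(\theta;\mathcal F_T)&=J_0+\sum_nH(\alpha_n^1,\dots,\alpha_n^N\mid\mathcal F_{n-}),\\ I(\theta_i;\mathcal F_T\mid\theta_{-i})&=J_i+\sum_nH(\alpha_n^i\mid\theta_{-i},\mathcal F_{n-}).\end{aligned}$$

Subtracting from the first line its version conditioned on $\pi$ gives $I(\pi;\mathcal F_T)\ge\rho$.

The next step is a dependence-balance argument in the sense of [7]. Since the $\theta_i$ are independent, $I(\theta;\mathcal F_T)\le\sum_iI(\theta_i;\mathcal F_T\mid\theta_{-i})$. Since $\alpha_n^j$ is determined by $\theta_j$ and $\mathcal F_{n-}$,

$$H(\alpha_n^1,\dots,\alpha_n^N\mid\mathcal F_{n-})\ge\sum_iH(\alpha_n^i\mid\theta_{-i},\mathcal F_{n-}).$$

Hence $\rho\le J_0\le\sum_iJ_i$.

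If $K_j=0$, a second bound is available. The differential entropy of $\pi$ given $\mathcal F_T$ is at least that of $\theta_j$ given $(\theta_{-j},\mathcal F_T)$. The unconditional entropy of $\pi$ exceeds that of $\theta_j$ by at most $m\ln N$. Therefore $\rho\le I(\pi;\mathcal F_T)\le J_j+m\ln N$.

For either choice of $w$, (16) becomes $R\ge2\nu^2\sum_i(\underline c_i-\gamma w_i)J_i-C$. Only algorithms with $R=O(\ln T)$ need to be considered. For them, (10) gives $J_i\ge(\frac m2q^{-K_i}-o(1))\ln T$, which proves (14).

2) *Cost of Phase 3.* Suppose that the initial cubes are correct. The gap is at most $C$ times the sum of their current squared sides. By (9),

$$\sum_kb_k^m\varepsilon_k^2\le\sum_k(2^m\varepsilon_k^2+k^{-2})\le C,\qquad\ln\frac1{\varepsilon_{k+1}}\ge q\ln\frac1{\varepsilon_k}-C\ln(k+1). \tag{17}$$

So Phase 3 has bounded regret whenever the final sides are $O(T^{-1/2})$.

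Now skip Phases 1–2 and start from $\varepsilon_1=2r$. Since $b_k\ge2$, the quantity $\ln(1/\varepsilon_k)$ grows at least linearly. At some fixed $k_0$ it exceeds $1+C\sum_{j\ge0}q^{-j-1}\ln(k_0+j+1)$. From then on, (17) gives $\ln(1/\varepsilon_k)\ge q^{k-k_0}$. This completes (a).

3) *Cost of Phases 1–2.* Phase 1 lasts $O(\ell^3)=o(\ln T)$ and has bounded gap. It gives $\mathbb E\|\pi_0-\pi\|\le Ce^{-c\ell}$.

Phase 2 lasts $O(\ln^3T)$, and its decisions are bounded. By (5), replacing $\Delta_\pi$ by $\Delta_{\pi_0}$ changes its regret by $o(1)$. After this replacement only the pulses cost anything. By Lemma 1, those of agent $i$ cost at most

$$m\Big\lceil\frac{q^{-K_i}\ln T}{2\ln M}\Big\rceil\frac{2\nu^2\ln M}{(1-\delta)^4}\,(\bar c_i+\delta).$$

A decoding error in Phase 2 has probability $O(T^{-2})$ and costs $O(T)$. Without an error, Phase 3 starts from sides $O(T^{-q^{-K_i}/2})$ and, by (17), ends with sides $O(T^{-1/2})$. Letting $\delta\to0$ proves (15).

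4) *Quadratic costs.* Here (8) is an equality for all real $\pi,\pi'$. Agent $j$ can shift the aggregate by any $s$ at cost $\bar c_js^2$, using a move that is linear in $s$.

Omit agent $j$ from Phase 2. In Phase 3, replace the center of its cube by a public estimate $\hat\theta_j$, refined by linear feedback in the manner of [17]. Use a clock $t$ that starts at 1, and put $e=\theta_j-\hat\theta_j$. Agent $j$ shifts the aggregate away from $\sigma^{\hat\pi}$ by $-e/(2\gamma)$, and everyone runs

$$d\hat\theta_j=-\frac{2\gamma}t\big(dY-\sigma^{\hat\pi}dt\big),\qquad\hat\theta_j(1)=0 .$$

Then $d(te)=2\gamma\nu\,dW$, so $\mathbb Ee^2=4\gamma^2\nu^2/t+O(t^{-2})$.

Write $\pi-\hat\pi=e+\xi$. Steps 2–3 give $\int\mathbb E\xi^2dt=O(1)$. In (5) the cross terms cancel, leaving

$$\Delta_\pi=(\bar c_j-\gamma)\frac{e^2}{4\gamma^2}+\frac{\xi^2}{4\gamma}.$$

Agent $j$ thus costs $\nu^2(\bar c_j-\gamma)\ln T+O(1)$, as claimed.

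In the separable case, $\psi_i=x_i^\pi/N$ gives $\underline c_i=\bar c_i=N^2a_i$. Also $\gamma=N^2/\sum_ia_i^{-1}\le\underline c_j$. The upper bound now equals (14), which proves (2). $\blacksquare$

**Remark 2.** The factor $q$ has a simple meaning. An error $\varepsilon$ can be tolerated for $\varepsilon^{-2}$ ticks at unit cost. The position of one event in that window reduces the error to $\varepsilon^{1+2/m}$. The lower bounds hold on every communication graph, because they allow everyone to hear everything. In particular, a finite budget of broadcasts never yields exponential mean-square convergence uniformly in $\theta$.

The next theorem drops the public nominal costs. The agents share only bounds on the convexity and Lipschitz constants, and on the gradients at the origin.

**Theorem 2.** *Consider private costs and no broadcasts.*

*(a) Under Assumption 1, one algorithm achieves $R\le C\ln T$ for all costs that obey the shared bounds.*

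*(b) Let $\sigma=\frac1N\sum_ix_i$ and $f_i=G_i(x_i)+D_i(\sigma)$. Suppose that $G_i$ and $D_i$ are $C^2$, that $\mu I\preceq\nabla^2G_i\preceq lI$ and $0\preceq\nabla^2D_i\preceq lI$, and that $\nabla^2D_i$ is Lipschitz. At the optimum $x^*$, put*

$$\chi_i=\inf_{d\ne0}\frac{G_i(x_i^*+d)-G_i(x_i^*)-\nabla G_i(x_i^*)^Td}{\|d\|^2}\in\Big[\frac\mu2,\frac l2\Big]. \tag{18}$$

*One algorithm achieves, on every such instance,*

$$\limsup_{T\to\infty}\frac R{m\nu^2\ln T}\le N^2\sum_i\chi_i+\frac{N^2l}2+\frac{2Nl^3}{\mu^2}. \tag{19}$$

*If $N\ge2l/\mu$, then around every such instance*

$$\lim_{r\to0}\liminf_{T\to\infty}\frac{R^*(T,0)}{m\nu^2\ln T}\ge N^2\sum_i\chi_i-Nl. \tag{20}$$

Problem (1) takes the form in (b) once the total revenue is divided equally among the $D_i$, which leaves $f$ unchanged. For fixed $\mu$ and $l$, the common leading term of (19) and (20) is of order $N^3$.

**Proof.** 1) *Proof of (a).* The agents run a rounded gradient method on internal variables, as in [4, 14]. Fix $\beta\in(1-\mu/l_f,1)$, and let $[\cdot]_k$ denote rounding to the grid $\beta^k\mathbb Z^m$. Starting from $\hat x^0=0$, set

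$$\begin{gathered}s^k=\sum_i[B_i\hat x_i^k]_k,\qquad\lambda^k=\sum_i[\nabla_2f_i(\hat x_i^k,s^k)]_k,\\ \hat x_i^{k+1}=\hat x_i^k-l_f^{-1}\big(\nabla_1f_i(\hat x_i^k,s^k)+B_i^T\lambda^k\big).\end{gathered}$$

The exact step contracts by $1-\mu/l_f$, and the gradient error is $O(\beta^k)$. Hence $\|\hat x^k-x^*\|\le C\beta^k$. Each rounded summand is within $C\beta^k$ of its predecessor, so it takes $O(1)$ symbols to send.

First run $\ell$ iterations through the price code with $n=\ell$, resting at the origin. This costs $o(\ln T)$. Move to the result, with each block projected on a known ball that contains $x_i^*$. The expected gap there is at most $Ce^{-c\ell}$.

Now restart the iteration with $n=\lceil3\ln T\rceil$. By Lemma 1, accuracy $h\ge T^{-1/2}$ is reached at regret $C\ln(1/h)+o(\ln T)$, with failure probability $O(T^{-2})$. Taking $h=T^{-1/2}$ and moving to the projected result proves (a).

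2) *The algorithm for (19).* Fix $\delta$, $M$ and an integer $\kappa\ge3$, and put $h=T^{-1/(2\kappa)}$. Step 1 provides a decision $x^{(1)}$ and a public $s_1$ within $h$ of $x^*$ and $\sigma^*=\sigma(x^*)$, respectively.

Each agent then sends a matrix $0\preceq Q_i\preceq lI$ within $Ch$ of $\nabla^2D_i(s_1)$. Put $Q=\sum_iQ_i$. It also announces its pulse. This is the minimizer of the ratio in (18), computed at $x_i^{(1)}$, among the first $\kappa$ nonzero rational vectors.

Stage $j=1,\dots,\kappa-1$ has two parts. First, the agents rest at $x^{(j)}$ and send $\nabla D_i(s_j)$ rounded to the grid $h^{j+1}\mathbb Z^m$, using $n=\lceil3\ln T\rceil$. Call the sum $\lambda_j$. Second, while a clock $t$ runs from $h^{-2j}$ to $h^{-2j-2}$, they follow

$$dx_i=-\frac1{\mu t}\Big(\nabla G_i(x_i)\,dt+\frac1N\big(\lambda_j\,dt+Q(dY-s_j\,dt)\big)\Big). \tag{21}$$

The endpoint is $x^{(j+1)}$. The estimate $s_{j+1}$ is the mean slope of $Y$ over the second half of this interval, projected on the ball of radius $h$ around $s_1$. After the last stage the agents rest.

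All decoded data are kept in fixed compact sets, so the expected gap stays bounded after a decoding error. There are $O(\ln T)$ symbols, and each fails with conditional probability at most $T^{-3}$. Errors thus add $o(1)$ to the regret, and it suffices to analyze the run in which all symbols are correct.

3) *Cost of the flow.* Assume inductively that $x^{(j)}$ and $s_j$ have mean-square errors $O(h^{2j})$. Equation (21) is a noisy gradient flow for the $\mu$-strongly convex function

$$\sum_iG_i(x_i)+\lambda_j^T\sigma+\tfrac12(\sigma-s_j)^TQ(\sigma-s_j).$$

Its gradient at $x^*$ is $O(h^{j+1}+h\|s_j-\sigma^*\|)$. Its minimizer $z_j$ therefore satisfies $\mathbb E\|z_j-x^*\|^2=O(h^{2j+2})$.

Let $V(t)=\mathbb E\|x(t)-z_j\|^2$ and $\Gamma=m\nu^2Nl^2/\mu^2$. Since $\|Q\|\le Nl$, Itô's formula gives $\dot V\le-2V/t+\Gamma/t^2$. Hence

$$V(t)\le O(h^{-2j})\,t^{-2}+\Gamma/t .$$

This closes the induction for $x^{(j+1)}$. It does so for $s_{j+1}$ as well, since the averaged observation noise has variance $O(h^{2j+2})$.

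The gradient of $f$ is $2l$-Lipschitz, so the expected gap is at most $2lV(t)+2l\,\mathbb E\|z_j-x^*\|^2$. All the flows together cost at most $2l\Gamma\ln T+O(1)$.

4) *Cost of the messages.* Everything up to and including the messages of stage 1 costs at most $C\kappa^{-1}\ln T+o(\ln T)$, with $C$ independent of $\kappa$.

For $j\ge2$, everyone can predict agent $i$'s value by adding $Q_i(s_j-s_{j-1})$ to its previous value. The prediction error has mean $O(h^j)$, which is $O(1/h)$ grid steps. The agent sends the length of the correction, in $O(\ln\ln T)$ symbols, and then its digits. By Jensen's inequality, it sends on average at most $m\ln T/(2\ln M)+O(\ln\ln T)$ symbols over these stages.

The messages take total time $O(\ln^3T)$, and the rest points have mean-square error $O(h^2)$. They may therefore be replaced by $x^*$ at cost $o(1)$. A pulse $d$ at $x^*$ shifts the aggregate by $d/N$. It costs at most $(\chi_i^{(\kappa)}+o(1)+l/(2N))\|d\|^2$ per unit time, where $\chi_i^{(\kappa)}$ is (18) restricted to the $\kappa$ candidates. By Lemma 1, these messages cost at most

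$$(1-\delta)^{-4}m\nu^2\sum_i\Big(N^2\chi_i^{(\kappa)}+\frac{Nl}2\Big)\ln T+o(\ln T).$$

For fixed tuning, all remainders are uniform over the instances. Choose tunings with $\delta\to0$, $\kappa\to\infty$ and $C/\kappa\to0$, and advance through them slowly enough with $T$. Since $\chi_i^{(\kappa)}\to\chi_i$, this proves (19).

5) *Proof of (20).* The $D_i$ are convex, so (7) holds with $\psi_i=x_i^\pi/N$ and $\underline c_i=N^2\inf_{\pi\in\mathcal P}\chi_i(\pi)$, where $\chi_i(\pi)$ is (18) at $x^\pi$.

The ratio in (18) is continuous in the base point, uniformly in $d$. For $\|d\|\le1$ this follows from continuity of $\nabla^2G_i$, and for $\|d\|\ge1$ the ratio is $2l$-Lipschitz. Hence $\underline c_i\to N^2\chi_i$ as $r\to0$.

The estimate after (8) gives $\gamma\le Nl\le N^2\mu/2\le\underline c_i$. Now apply (14) with $w$ the indicator of one agent. $\blacksquare$

## 4 Case studies

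The microgrid of [2] has four DERs with quadratic coefficients $a=(1,0.5,0.8,0.7)$ and price $200-0.1\sum_ix_i$. Give each DER a private valuation $\theta_i$. With $y=x-x^\pi$, the gap is $y^TAy$, where $A=\operatorname{diag}(a)+0.1\cdot\mathbf 1\mathbf 1^T$. Thus

$$\bar c_i=N^2A_{ii},\qquad\gamma=N^2\Big(0.1+\frac1{\sum_ia_i^{-1}}\Big)\approx0.276N^2 .$$

Let $X=A^{1/2}$. Since $y^TAy=\sum_i(Xy)_i^2$, condition (7) holds with $\underline c_i=N^2X_{ii}^2$. For $u,v\ge0.5$,

$$\sqrt u\ge\sqrt v+\frac{u-v}{2\sqrt v}-\frac{(u-v)^2}{4\sqrt v}.$$

Apply this to the eigenvalues of $A$ with $v=A_{ii}$, and use $\sum_{j\ne i}A_{ij}^2=0.03$. The result is $X_{ii}^2\ge A_{ii}-0.015$.

Suppose that the fourth DER never broadcasts. Theorem 1 then confines all limit points of $R^*/(N^2\nu^2\ln T)$ to the following intervals.

| Broadcasts by each of DERs 1–3 | Lower bound | Upper bound |
|---|---|---|
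| 0 | 3.06 | 3.13 |
| 1 | 1.36 | 1.40 |
| 2 | 0.79 | 0.82 |

One empty packet from each of three DERs removes more than half of the leading-order loss.

## 5 Conclusion

A noisy price is enough to steer cooperating agents to the optimum of an aggregative problem, at a regret of order $\ln T$. For private valuations, each event-triggered broadcast divides the sender's share by $1+2/m$, and $\log_{1+2/m}\ln T+O(1)$ broadcasts per agent are necessary and sufficient for bounded regret.

The results assume strong convexity and a linear aggregate, which is more than [2] assumes. The upper bounds with broadcasts also assume that everyone hears them. The coefficient is exact in the setting of (2) and is bracketed otherwise. Its exact value under a sloped tariff remains open, as does the best factor per broadcast for entirely private costs.
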